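\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\oL}{\overline{\mathcal{L}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{c^{\circ}}
\newcommand{\ct}{\tilde{c}}

\title{High friction approximation of rare events: relative error bounds for committor functions, exit times and optimal controls}
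\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Molecular dynamics evolves on phase space, but committor functions, and the biasing forces built from them, are usually taken from the overdamped dynamics. We determine how much friction this requires when the event of interest has a very small probability $p$. We consider Langevin dynamics with scalar friction $\gamma$, stopped at the boundary of a smooth bounded domain, in a potential whose Hessian is bounded below by $-\omega^2$. Three errors are shown to be at most a universal constant times $\omega^2\log(1/p)/\gamma^2$, plus explicit boundary terms: the squared relative error of the overdamped committor (capped at one), the squared total variation distance between the path measure generated by the regularized overdamped control and the zero-variance measure, and the bias of the reweighting-free estimator under an explicitly corrected control. The errors are averaged over starting points drawn from the reactive flux at committor level $p$. The constant does not depend on the dimension, the temperature or the length of the trajectories. The same holds for the Laplace transform of first exit times. For the committor, the threshold $\gamma\sim\omega\sqrt{\log(1/p)}$ is sharp, whereas transition rates, up to boundary terms, only require $\gamma\gg\omega$.
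\end{abstract}

\tableofcontents

\section{Introduction}

The logarithm of a committor function, or of the Laplace transform of an exit time, is up to its sign the value function of a stochastic optimal control problem, and the optimal control generates an importance sampling measure with zero variance \cite{HS12,Yuan,Du}. Hartmann, J\"oster, Sch\"utte, Sikorski and Weber \cite{HJSSW} use this fact to estimate rare events from the control cost alone, so that long trajectories need not be reweighted. The bias of their estimator is the relative entropy between the simulated and the optimal path measure.

For underdamped Langevin dynamics, the optimal control is a gradient with respect to the velocities. The committor approximations used in molecular dynamics, however, are mostly functions of the positions. In \cite[Sec.~6.1 and App.~B]{HJSSW} this gap is bridged by a formal expansion for large friction $\gamma$, which suggests driving the underdamped dynamics with the optimal force of the overdamped problem; see \cite{HLZP,LLZ} for related expansions. A quantitative analysis of this approximation is left open there.

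The usual estimates for the overdamped limit \cite{Nelson,Freidlin,Blassel} control absolute errors on bounded time intervals. An absolute error of order $\gamma^{-1}$ says nothing about an event of probability $p$ unless $\gamma\gg 1/p$. Moreover, the stopping time is unbounded, and intermediate wells can make its mean exponentially large, even under the optimal control. Low temperature results reach rare events, either on the logarithmic scale \cite{ChenFreidlin} or with sharp prefactors \cite{HHS,LRS}. They are asymptotic statements about a fixed potential in a fixed dimension, and they do not concern the control. Bounds with dimension-free constants under a lower bound on the Hessian are known for the convergence to equilibrium \cite{CLW}.

\paragraph{Contribution of this work}

We prove nonasymptotic bounds on the \emph{relative} error of the high friction approximation. We assume scalar friction, a smooth bounded domain and a smooth potential with $\nabla^2U\ge-\omega^2I$. The error is governed by
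\[
\eta=\frac{\omega^2\ell}{\gamma^2}+\text{boundary terms},
\]
where $e^{-\ell}$ is the smallest probability to be resolved. Theorem \ref{thm:main} makes the following statements, on average over explicit distributions of starting points and with a universal constant.
\begin{enumerate}
\item The phase space committor has relative distance $O(\sqrt\eta)$ from the overdamped committor. The same is true for Laplace transforms of exit times.
\item The position-dependent control proposed in \cite{HJSSW} generates the zero-variance path measure up to $O(\sqrt\eta)$ in total variation, over the whole unbounded time horizon.
\item After a correction that is linear in the velocity and uses only the overdamped solution, the reweighting-free estimator has bias $O(\eta)$.
\end{enumerate}
The required friction therefore grows like $\sqrt{\log(1/p)}$. For the first statement this cannot be improved (Proposition \ref{prop:sharp}). For a fixed landscape with any number of wells, and a suitable regularization of the committor, $\gamma\gg\sqrt\beta$ suffices at inverse temperature $\beta$ (Corollary \ref{cor:lowT}). The linear version of our argument gives two-sided bounds on the transition rate at every friction (Theorem \ref{thm:rate}). We are not aware of earlier relative error bounds of this kind for committors or controls.

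The proof is a variant of Yau's relative entropy method \cite{Yau}, in which the two arguments of the entropy are interchanged: we estimate the entropy of an explicit approximation relative to the unknown solution. All error terms are then integrated against the explicit approximation. There they can be bounded by the formulas of Bochner and Reilly \cite{Reilly}, and no Gr\"onwall argument is needed. The corrected control is related to the escorting flow fields of Vaikuntanathan and Jarzynski \cite{VJ}.

\paragraph{Outline of the paper}

Section \ref{sec:soc} introduces the control problems and states the main theorem, which is proved in Section \ref{sec:entropy}. Section \ref{sec:committor} treats the committor without regularization, the sharpness of the threshold and transition rates. The low temperature regime and computational aspects are discussed in Section \ref{sec:discussion}, and Section \ref{sec:fin} concludes. Appendix \ref{app} contains the proofs of two technical lemmas.

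\section{Stochastic optimal control on phase space}\label{sec:soc}

In mass-weighted coordinates, the Langevin equation with friction $\gamma>0$ and feedback force $c$ reads
\begin{equation}\label{sde}
\begin{aligned}
dX_t&=V_t\,dt\\
dV_t&=\big(-\nabla U(X_t)-\gamma V_t+c(X_t,V_t)\big)dt+\sqrt{2\gamma\beta^{-1}}\,dB_t\,.
\end{aligned}
\end{equation}
Multiplying positions and velocities by $\sqrt\beta$ and replacing $U$ by $\beta U(\cdot/\sqrt\beta)$ changes neither $\gamma$ nor the bounds on $\nabla^2U$. We therefore set $\beta=1$ until Section \ref{sec:discussion}. The process starts at $z=(x,v)\in\cO:=D\times\R^d$ and is stopped at $\tau=\inf\{t\ge0: X_t\notin D\}$.

\begin{assumption}\label{ass}
The set $D\subset\R^d$ is open, bounded and connected, with $C^\infty$ boundary and outer unit normal $n$. The potential $U\in C^\infty(\overline D)$ satisfies $\nabla^2U\ge-\omega^2I$. One of the following two cases holds.
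\begin{itemize}
\item[(C)] Committor problem: $\partial D$ is the disjoint union of two nonempty closed sets $\partial A$ and $\partial B$. We set $\lambda=0$ and $g=\epsilon+\mathbf 1_{\partial B}$ for a regularization parameter $\epsilon\in(0,1]$.
\item[(E)] Exit problem: $\lambda>0$ and $g=1$.
\end{itemize}
\end{assumption}

We write $P^c_z$ and $\E^c_z$ for the law of the stopped process and its expectation, and we omit $c$ if it is zero. The generator is
\[
\cL_c=v\cdot\nabla_x+(-\nabla U-\gamma v+c)\cdot\nabla_v+\gamma\Delta_v\,,
\]
and $\cL_c^\dagger$ is its formal adjoint with respect to Lebesgue measure. Let $\varphi$ be the standard Gaussian density on $\R^d$ and $\mu=e^{-U(x)}\varphi(v)$. We identify densities on $\cO$ with measures, and integrals without a differential are Lebesgue integrals over $\cO$. By $dm$ we denote $e^{-U}$ times the volume measure on $D$, or times the surface measure on $\partial D$. Matrices carry the Frobenius norm.

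\subsection{Zero-variance change of measure}

The quantity of interest is
\begin{equation}
\Psi(z)=\E_z\big[e^{-\lambda\tau/\gamma}g(X_\tau)\big].
\end{equation}
In case (C), $\Psi=q+\epsilon$, where $q(z)=P_z(X_\tau\in\partial B)$ is the committor. In case (E), $\Psi$ is the Laplace transform of the exit time on the overdamped time scale. The zero-variance measure and the optimal force are
\[
\frac{dP^*_z}{dP_z}=\frac{e^{-\lambda\tau/\gamma}g(X_\tau)}{\Psi(z)}\,,\qquad c^*=2\gamma\nabla_v\log\Psi\,.
\]
The reweighting-free estimator of $-\log\Psi(z)$ is the Monte Carlo approximation of the cost
\begin{equation}
J(z,c)=\E^c_z\left[\int_0^\tau\Big(\frac\lambda\gamma+\frac{|c|^2}{4\gamma}\Big)dt-\log g(X_\tau)\right].
\end{equation}
The control variable of \cite{HJSSW} is $u=c/\sqrt{2\gamma}$.

We call a force \emph{admissible} if $c(x,v)=y_0(x)+(v\cdot\nabla)y_1(x)$ with vector fields $y_0,y_1\in C^\infty(\overline D)$. A function on $\cO$ has the \emph{outgoing trace} $u_+$ if it converges to $u_+(x,v)$ at every point $(x,v)\in\partial D\times\R^d$ with $v\cdot n(x)>0$. The next lemma collects standard facts.

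\begin{lemma}[Cost and relative entropy]\label{lem:basic}
The function $\Psi$ is smooth on $\cO$, bounded, and bounded away from zero. It solves $\cL\Psi=(\lambda/\gamma)\Psi$ and has outgoing trace $g$. For admissible forces $c,c'$,
\begin{align}
J(z,c)+\log\Psi(z)=\KL(P^c_z|P^*_z)&=\frac1{4\gamma}\E^c_z\int_0^\tau|c-c^*|^2dt\,,\label{KL1}\\
\KL(P^c_z|P^{c'}_z)&=\frac1{4\gamma}\E^c_z\int_0^\tau|c-c'|^2dt\,.\label{KL2}
\end{align}
If $f\in C_c^\infty(\cO)$, then $u(z)=\E^c_z\int_0^\tau f\,dt$ is smooth and bounded, solves $\cL_cu=-f$ and has outgoing trace zero.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{High friction approximation}

Let $\oL=\Delta-\nabla U\cdot\nabla$ be the overdamped generator, and let $h\in C^\infty(\overline D)$ be the positive solution of
\begin{equation}\label{bvp}
\oL h=\lambda h\quad\text{in }D,\qquad h=g\quad\text{on }\partial D.
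\end{equation}
In case (C), $h=q_0+\epsilon$, where $q_0$ is the overdamped committor. We set
\[
\psi=\log h,\qquad w=\gamma^{-1}\nabla\psi\,.
\]

\begin{definition}[Error parameter]
With $\dv n$ the sum of the principal curvatures of $\partial D$, let
\[
\ell=\log\frac{\max h}{\min h}\,,\qquad\kappa=\max_{\partial D}|\nabla\psi|\,,\qquad\vartheta=\max_{\partial D}\,(\partial_nU-\dv n)_+\,,
\]
and
\begin{equation}\label{eta}
\eta=\frac{\omega^2\ell+\lambda+\kappa\vartheta}{\gamma^2}+\frac\kappa\gamma\,.
\end{equation}
\end{definition}

In case (C), $\ell=\log(1+1/\epsilon)$. The ratio $\kappa/\gamma$ compares the mean free path $1/\gamma$ with the length over which $h$ changes by a constant factor at the boundary.

\begin{definition}[Controls and initial distributions]\label{def:controls}
In case (C), fix a level $p\in[\epsilon,(1+\epsilon)/2]$, and define a probability measure $\pi$ and a function $a$ on $D$ by
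\[
d\pi\propto\mathbf 1_{\{p\le h\le2p\}}|\nabla h|^2dm\,,\qquad a=\frac1{(h/p)^{1/4}+(p/h)^{1/4}}\,.
\]
In case (E), let $d\pi\propto h\,dm$ and $a=0$. In both cases set $y=(1-a)w$. The \emph{overdamped control} and the \emph{corrected control} are
\begin{equation}\label{controls}
\co=2\nabla\psi\,,\qquad\ct=2\nabla\psi+(v\cdot\nabla)y\,,
\end{equation}
and the initial distributions are
\[
\nu(dx,dv)=\pi(dx)\,\varphi(v-y(x))\,dv\,,\qquad\nu_0(dx,dv)=\pi(dx)\,\varphi(v)\,dv\,.
\]
\end{definition}

The force $\co$ is the one derived in \cite[App.~B]{HJSSW}. In case (C), the co-area formula shows that $\pi$ is the overdamped reactive flux through the isocommittor surfaces \cite{EVE}, averaged over the levels between $p$ and $2p$. In case (E), it is the zero-variance distribution of initial points for the overdamped dynamics started from equilibrium in $D$.

\begin{theorem}[Error of the high friction approximation]\label{thm:main}
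There is a universal constant $C$ with the following property. Under Assumptions \ref{ass}, for every level $p$ as in Definition \ref{def:controls} and every $\gamma$ with $\eta\le1$,
\begin{align}
\int\min\Big\{\Big|\log\frac\Psi h\Big|,\Big|\log\frac\Psi h\Big|^2\Big\}\,d\nu&\le C\eta\,,\label{main1}\\
\int\big\|P^{\co}_z-P^*_z\big\|_{\rm TV}^2\,\nu(dz)&\le C\eta\,,\label{main2}\\
\int\big|J(z,\ct)+\log\Psi(z)\big|\,\nu(dz)&\le C\eta\,.\label{main3}
\end{align}
If the integrands are capped at one, these bounds also hold with $\nu_0$ in place of $\nu$. In case (E), moreover,
\begin{equation}\label{main4}
\left|\log\frac{\int_\cO\Psi\,d\mu}{\int_Dh\,dm}\right|\le C\sqrt\eta\,.
\end{equation}
\end{theorem}

The dimension, the temperature and the shape of the landscape enter only through $\eta$. No spectral gap and no bound on the mean of $\tau$ are involved.

\section{Relative entropy estimate}\label{sec:entropy}

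Throughout this section, $\eta\le1$, and $C$ denotes universal constants. We abbreviate
\[
F=|\nabla\psi|^2,\qquad\xi=(v\cdot\nabla)w=\gamma^{-1}\nabla^2\psi\,v\,,\qquad k=\int_{\partial D}(\partial_nh)_+\,dm\,.
\]
In case (C), $a=\frac12\operatorname{sech}((\psi-\log p)/4)$. We write $a'$ for the derivative of $a$ with respect to $\psi$. In both cases,
\begin{equation}\label{aprop}
0\le a\le\tfrac12\,,\qquad|a'|\le a/4\,,\qquad a\lambda=0\,.
\end{equation}

\subsection{Bounds for the overdamped value function}

Since $h$ is locally constant on $\partial D$, its gradient there is normal. In case (C), the maximum principle and Green's formula show that the flux $\int\partial_nh\,dm$ equals $k$ on $\partial B$ and $-k$ on $\partial A$. Testing \eqref{bvp} with functions of $h$ gives
\begin{equation}\label{coarea}
\int_Df(h)|\nabla h|^2dm=k\int_\epsilon^{1+\epsilon}f(s)\,ds
\end{equation}
for bounded measurable $f$. In case (E), we have $h\le1$, $\partial_nh\ge0$, $k=\lambda\int_Dh\,dm$ and $\int_DhF\,dm=-\lambda\int_Dh\psi\,dm$. In both cases, therefore,
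\begin{equation}\label{flux}
\int_{\partial D}|\nabla h|\,dm\le2k\,,\qquad\int_DhF\,dm\le k\ell\,,\qquad\int_Da^2hF\,dm\le2k\,.
\end{equation}

\begin{lemma}[Gradient and Hessian bounds]\label{lem:bochner}
It holds that
\[
\sup_D|w|^2\le2\eta\,,\qquad\frac1{\gamma^2}\int_Dh|\nabla^2\psi|^2dm\le2\eta k\,,\qquad\int_{\partial D}h|w|^2dm\le\frac{2\eta k}\gamma\,.
\]
\end{lemma}

\begin{proof}
We have $\oL\psi=\lambda-F$. With $\cG=\oL+2\nabla\psi\cdot\nabla$, it follows that $\cG\psi=\lambda+F$, and Bochner's formula gives
\begin{equation}\label{bochner}
\tfrac12\cG F=|\nabla^2\psi|^2+\nabla\psi\cdot\nabla^2U\nabla\psi\ge|\nabla^2\psi|^2-\omega^2F.
\end{equation}
Hence $\cG(F+2\omega^2\psi)\ge0$. As in Hamilton's gradient estimate \cite{Hamilton}, the maximum principle yields $F\le\kappa^2+2\omega^2\ell$. Since $\kappa\le\gamma$, this is the first bound.

For the second one, we integrate by parts twice:
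\[
\int_Dh\,\cG F\,dm=\int_{\partial D}(h\,\partial_nF+F\,\partial_nh)\,dm-\lambda\int_DhF\,dm\,.
\]
On $\partial D$, put $\psi_n=\partial_n\psi$ and $\psi_{nn}=n\cdot\nabla^2\psi\,n$. There $\partial_nF=2\psi_n\psi_{nn}$ and $\Delta\psi=\psi_{nn}+\psi_n\dv n$, so that $\psi_{nn}=\lambda-\psi_n^2+(\partial_nU-\dv n)\psi_n$. Thus
\begin{align*}
\tfrac12(h\,\partial_nF+F\,\partial_nh)&=h\psi_n\big(\lambda-\tfrac12\psi_n^2+(\partial_nU-\dv n)\psi_n\big)\\
&\le|\nabla h|\big(\lambda+\tfrac12\kappa^2+\kappa\vartheta\big).
\end{align*}
Together with \eqref{flux} and \eqref{bochner}, this gives
\[
\int_Dh|\nabla^2\psi|^2dm\le(\omega^2\ell+2\lambda+\kappa^2+2\kappa\vartheta)k\le2\eta\gamma^2k\,.
\]
The third bound follows from \eqref{flux}, since $h|w|^2\le\kappa|\nabla h|/\gamma^2$ on $\partial D$.
\end{proof}

\subsection{Local Maxwellians}

A \emph{local Maxwellian} is a density $\varrho(x,v)=\varrho_0(x)\varphi(v-Y(x))$, where the function $\varrho_0>0$ and the vector field $Y$ are smooth on $\overline D$.

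\begin{lemma}[Lifting a flow to phase space]\label{lem:lift}
If $c=\nabla U+\nabla\log\varrho_0+\gamma Y+(v\cdot\nabla)Y$, then
\[
\cL_c^\dagger\varrho=-\dv(\varrho_0Y)\,\varphi(v-Y)\,.
\]
\end{lemma}

\begin{proof}
Let $\theta=v-Y$. The velocity drift is $\nabla\log\varrho_0+(v\cdot\nabla)Y-\gamma\theta$, and $\dv_v(\theta\varrho)+\Delta_v\varrho=0$. The remaining terms of $\cL_c^\dagger\varrho$ are
\begin{align*}
-v\cdot\nabla_x\varrho&=\varrho\,\big(-v\cdot\nabla\log\varrho_0-\theta\cdot(v\cdot\nabla)Y\big),\\
-\dv_v\big(\varrho\nabla\log\varrho_0+\varrho\,(v\cdot\nabla)Y\big)&=\varrho\,\big(\theta\cdot\nabla\log\varrho_0+\theta\cdot(v\cdot\nabla)Y-\dv Y\big).
\end{align*}
Their sum is $-\varrho\,(Y\cdot\nabla\log\varrho_0+\dv Y)$.
\end{proof}

We shall integrate by parts only with nonnegative functions. The incoming part of the boundary then has a sign, and no regularity is needed there.

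\begin{lemma}[One-sided Green formula]\label{lem:green}
Let $\varrho$ be a local Maxwellian and $c$ an admissible force. Let $u\in C^\infty(\cO)$ have outgoing trace $u_+$, and let $\Gamma$ be a smooth vector field on $\cO$. Suppose that $0\le u\le Ke^{K|v|}$ and $|\Gamma|\le Ke^{-|v|^2/4}$ for some $K<\infty$, and that
\[
\varrho\,\cL_cu-u\,\cL_c^\dagger\varrho\ \ge\ f_1-f_2+\dv_v\Gamma
\]
with measurable $f_1\ge0$ and $f_2\in L^1(\cO)$. Then
\[
\int f_1\le\int f_2+\int_{\partial D\times\R^d}u_+\,\varrho\,(v\cdot n)_+\,.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Regarding $a$ as a function of $\psi$, let $\Theta=\exp\int_{-\infty}^\psi a$. Then $1\le\Theta\le C$. We define
\begin{equation}\label{rho}
\rho=\Theta\,h\,e^{-U}\varphi(v-y)\,,\qquad\sigma=\gamma^{-1}\big(\lambda+(a-a^2-a')F\big)\rho\,.
\end{equation}
The next lemma is the reason for the correction in \eqref{controls}.

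\begin{lemma}[Occupation measure of the corrected dynamics]\label{lem:occ}
We have $\cL_{\ct}^\dagger\rho=-\sigma$ and
\begin{equation}\label{sigma}
\sigma\ge\frac{aF}{4\gamma}\rho\,,\qquad\nu\le\frac{C\gamma}k\,\sigma\,.
\end{equation}
For every continuous $f\ge0$ on $\cO$,
\begin{equation}\label{occ}
\int\E^{\ct}_z\left[\int_0^\tau f\,dt\right]\nu(dz)\le\frac{C\gamma}k\int f\rho\,.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:lift} with $\varrho_0=\Theta he^{-U}$ and $Y=y$. The force is $(1+a)\nabla\psi+(1-a)\nabla\psi+(v\cdot\nabla)y=\ct$, and
\[
\dv(\varrho_0y)=\gamma^{-1}\dv\big(\Theta(1-a)e^{-U}\nabla h\big)=\gamma^{-1}\big(\lambda+(a-a^2-a')F\big)\varrho_0\,.
\]
By \eqref{aprop}, $a-a^2-a'\ge a/4$, which is the first bound in \eqref{sigma}. In case (E), $\sigma=k\nu/\gamma$. In case (C), the normalizing constant of $\pi$ is $kp$ by \eqref{coarea}. On its support we have $a\ge1/3$ and $hF\ge|\nabla h|^2/(2p)$, so that $\sigma\ge k\nu/(24\gamma)$.

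For $0\le f\in C_c^\infty(\cO)$, let $u(z)=\E_z^{\ct}\int_0^\tau f\,dt$. By Lemma \ref{lem:basic}, $\rho\cL_{\ct}u-u\cL_{\ct}^\dagger\rho=u\sigma-f\rho$ and $u_+=0$. Lemma \ref{lem:green} gives $\int u\sigma\le\int f\rho$. Now \eqref{occ} follows from \eqref{sigma} and monotone convergence.
\end{proof}

\subsection{Error of the optimal force}

\begin{proposition}[Entropy inequality]\label{prop:entropy}
It holds that
\begin{equation}\label{force}
\int\big(|c^*-\co|^2+|\ct-\co|^2+|\xi|^2\big)\rho\le C\eta k\,.
\end{equation}
In case (E), the bound \eqref{main4} holds.
\end{proposition}

\begin{proof}
\emph{Step 1: an approximate solution.} We construct an approximation $H$ of $\Psi$ such that $\rho\le CH\mu$. For $s\in[-1,1]$ let
\[
y_s=(1+sa)w\,,\qquad\rho_s=he^{-U}\varphi(v-y_s)\,,\qquad c_s=(2+sa)\nabla\psi+(v\cdot\nabla)y_s\,,
\]
and set
\[
\bar\rho=\frac{\rho_1+\rho_{-1}}2\,,\qquad H=\frac{\bar\rho}\mu\,,\qquad\chi=\frac{\rho_1-\rho_{-1}}{\rho_1+\rho_{-1}}=\tanh\big(a(v-w)\cdot w\big).
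\]
Since $y_{-1}=y$, we have $\rho\le C\bar\rho$. Further,
\[
\rho_s=\rho_0\exp\big(sa(v-w)\cdot w-\tfrac12s^2a^2|w|^2\big)
\]
and $|w|^2\le2$ imply that $\rho_s\le3\bar\rho$. By Lemma \ref{lem:lift} and by differentiation in $s$,
\[
\cL_{c_s}^\dagger\rho_s=-\gamma^{-1}(\lambda+sa'F)\rho_s\,,\qquad\rho_1-\rho_{-1}=-\dv_v\Big(aw\int_{-1}^1\rho_s\,ds\Big).
\]
Averaging the first identity over $s=\pm1$ and using $Fw/\gamma=|w|^2\nabla\psi$, we obtain
\begin{equation}\label{stat}
\cL_{\bar c}^\dagger\bar\rho=-\frac\lambda\gamma\bar\rho\,,\qquad\bar c:=\frac{c_1\rho_1+c_{-1}\rho_{-1}}{2\bar\rho}+\frac{aa'|w|^2\nabla\psi}{2\bar\rho}\int_{-1}^1\rho_s\,ds\,.
\end{equation}
Every smooth function $f$ satisfies $\mu\cL f+\cL^\dagger(f\mu)=2\gamma\dv_v(\mu\nabla_vf)$. Hence \eqref{stat} can be written as
\begin{equation}\label{LH}
\mu\,\cL H=\frac\lambda\gamma\bar\rho-\dv_v(b\bar\rho)\,,\qquad b:=\bar c-2\gamma\nabla_v\log H\,.
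\end{equation}

We next bound the residual $b$. The first summand of $\bar c$ equals
\[
\co+a\chi\nabla\psi+(1+a\chi)\xi+a'\chi\,(v\cdot w)\nabla\psi\,.
\]
Moreover, $2\gamma\nabla_v\log H=\co+2a\chi\nabla\psi$ and $\ct=\co+(1-a)\xi-a'(v\cdot w)\nabla\psi$. Since $|\chi|\le|v\cdot w|+|w|$, it follows that
\[
|b|+|\bar c-\co|+|\ct-\co|\le CM\,,\qquad M:=|\xi|+a|\nabla\psi|\,(|v\cdot w|+|w|)\,.
\]
Under $\varphi(v-y_s)$, the mean of $|\xi|^2$ is $\gamma^{-2}(|\nabla^2\psi|^2+|\nabla^2\psi\,y_s|^2)$, and the mean of $(v\cdot w)^2$ is $|w|^2+(y_s\cdot w)^2$. As $|y_s|\le C$, Lemma \ref{lem:bochner} and \eqref{flux} give
\begin{equation}\label{Mbound}
\int M^2\bar\rho\le C\int_Dh\big(\gamma^{-2}|\nabla^2\psi|^2+a^2F|w|^2\big)dm\le C\eta k\,.
\end{equation}

\emph{Step 2: the entropy.} Let
\[
\bar\zeta=\log(\Psi/H)\,,\qquad\cE=\Psi-H-H\bar\zeta\ \ge0\,.
\]
By the chain rule, $\cL\cE=(1-H/\Psi)\cL\Psi-\bar\zeta\,\cL H+\gamma H|\nabla_v\bar\zeta|^2$. We insert $\cL\Psi=(\lambda/\gamma)\Psi$ and \eqref{LH}, and use that $2\gamma\nabla_v\bar\zeta-b=c^*-\bar c$:
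\begin{align*}
\mu\,\cL\cE&=\frac\lambda\gamma\cE\mu+\big(\gamma|\nabla_v\bar\zeta|^2-b\cdot\nabla_v\bar\zeta\big)\bar\rho+\dv_v(\bar\zeta b\bar\rho)\\
&=\frac\lambda\gamma\cE\mu+\frac{|c^*-\bar c|^2-|b|^2}{4\gamma}\,\bar\rho+\dv_v(\bar\zeta b\bar\rho)\,.
\end{align*}
Since $\log\Psi$ is bounded and $\cL^\dagger\mu=0$, Lemma \ref{lem:green} applies with $\varrho=\mu$ and $c=0$. It yields
\begin{equation}\label{entropy}
\frac\lambda\gamma\int\cE\mu+\frac1{4\gamma}\int|c^*-\bar c|^2\bar\rho\le\frac1{4\gamma}\int|b|^2\bar\rho+\int_{\partial D\times\R^d}\cE_+\,\mu\,(v\cdot n)_+\,.
\end{equation}

\emph{Step 3: the boundary term.} The outgoing trace of $\Psi$ is $h$. Using $1-t+t\log t\le(t-1)^2$ with $t=H/h$, we find
\[
\cE_+\le h\,(H/h-1)^2\le\frac h2\sum_{s=\pm1}\big(e^{v\cdot y_s-|y_s|^2/2}-1\big)^2.
\]
On $\partial D$, the vector $y_s$ is parallel to $n$, and $|y_s|\le\frac32|w|\le C$. The velocity integral in the last term of \eqref{entropy} is thus a one-dimensional Gaussian integral, and that term is at most $C\int_{\partial D}h|w|^2dm\le C\eta k/\gamma$. With \eqref{Mbound} we conclude that
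\begin{equation}\label{entropy2}
\lambda\int\cE\mu+\int|c^*-\bar c|^2\bar\rho\le C\eta k\,.
\end{equation}
The bound \eqref{force} follows from \eqref{Mbound}, \eqref{entropy2} and $\rho\le C\bar\rho$.

In case (E), we have $\int H\mu=\int_Dh\,dm=k/\lambda$. Let $r$ be the ratio in \eqref{main4}. Jensen's inequality gives $\int\cE\mu\ge(r-1-\log r)\int H\mu$. Hence $r-1-\log r\le C\eta$ by \eqref{entropy2}, which implies \eqref{main4}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{KL1}, \eqref{KL2}, \eqref{occ} and \eqref{force},
\[
\int\Big(\KL(P^{\ct}_z|P^*_z)+\KL(P^{\ct}_z|P^{\co}_z)\Big)\nu(dz)\le\frac Ck\int\big(|\ct-c^*|^2+|\ct-\co|^2\big)\rho\le C\eta\,.
\]
This proves \eqref{main3}. By Pinsker's inequality and the triangle inequality, the integrand on the left dominates $\|P_z^{\co}-P^*_z\|^2_{\rm TV}$, which proves \eqref{main2}.

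To prove \eqref{main1}, let
\[
\Phi=\psi+v\cdot w-\tfrac12|w|^2,\qquad\zeta=\log\Psi-\Phi\,,
\]
so that $2\gamma\nabla_v\zeta=c^*-\co$. Using $\oL\psi=\lambda-F$ and $\dv_v\xi=\Delta\psi/\gamma$, we compute
\begin{align*}
\cL_{\co}\Phi&=\gamma^{-1}(\lambda+F)+\xi\cdot(v-w)-\dv_v\xi\,,\\
\cL_{\co}\log\Psi&=\gamma^{-1}(\lambda+F)-\gamma|\nabla_v\zeta|^2.
\end{align*}
Since $v-w=v-y-aw$ and $\nabla_v\rho=-(v-y)\rho$, subtraction gives
\[
\rho\,\cL_{\co}\zeta=-\gamma|\nabla_v\zeta|^2\rho+a\,(\xi\cdot w)\rho+\dv_v(\xi\rho)\,.
\]
Let $G(t)=\sqrt{1+t^2}-1$. Then $|G'|\le1$, $0\le G''\le1$ and $(G')^2\le2G$. With $G$ and its derivatives evaluated at $\zeta$, the chain rule and Lemma \ref{lem:occ} yield
\begin{align*}
\rho\,\cL_{\ct}G-G\,\cL_{\ct}^\dagger\rho={}&G\sigma+aG'(\xi\cdot w)\rho+\dv_v(G'\xi\rho)\\
&+\Big(\gamma(G''-G')|\nabla_v\zeta|^2+\big(G'\,(\ct-\co)-G''\xi\big)\cdot\nabla_v\zeta\Big)\rho\,.
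\end{align*}
By \eqref{aprop} and \eqref{sigma}, $a^2F\rho/\gamma\le2\sigma$. Therefore
\[
|aG'(\xi\cdot w)|\rho\le\frac{(G')^2a^2F}{8\gamma}\rho+\frac{2|\xi|^2}\gamma\rho\le\frac12G\sigma+\frac{2|\xi|^2}\gamma\rho\,.
\]
Lemma \ref{lem:green} thus applies to $u=G(\zeta)$, with
\[
f_1=\tfrac12G\sigma\,,\qquad f_2=\frac C\gamma\big(|c^*-\co|^2+|\ct-\co|^2+|\xi|^2\big)\rho\,.
\]
The outgoing trace of $G(\zeta)$ is at most $\frac12(v\cdot w-\frac12|w|^2)^2$. As in Step 3 above, the boundary term is at most $C\int_{\partial D}h|w|^2dm\le C\eta k/\gamma$. By \eqref{force} and \eqref{sigma},
\[
\int G(\zeta)\,d\nu\le\frac{C\gamma}k\int G(\zeta)\,\sigma\le C\eta\,.
\]
Now $\log(\Psi/h)=\zeta+v\cdot w-\frac12|w|^2$, and $\int(v\cdot w-\frac12|w|^2)^2d\nu\le C\eta$ by Lemma \ref{lem:bochner}. Since $G(s+t)\le2G(s)+t^2$ and $\min\{|t|,t^2\}\le3G(t)$, we obtain \eqref{main1}.

Finally, for $0\le f\le1$ and fixed $x$,
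\[
\int f\varphi(v)\,dv\le2\int f\varphi(v-y)\,dv+2\int\big(\sqrt{\varphi(v)}-\sqrt{\varphi(v-y)}\big)^2dv\,.
\]
The last term equals $4(1-e^{-|y|^2/8})\le\eta$. This proves the statement about $\nu_0$. The bound \eqref{main4} is part of Proposition \ref{prop:entropy}.
\end{proof}

\section{Committor problem}\label{sec:committor}

In this section we consider case (C). Since the regularization parameter is at our disposal, Theorem \ref{thm:main} also applies to the committor itself.

\begin{corollary}[Small committor values]\label{cor:committor}
Let $0<p\le1/3$. Draw $x$ from the probability measure proportional to $\mathbf 1_{\{p\le q_0\le3p\}}|\nabla q_0|^2dm$, and let $v$ be an independent standard Gaussian vector. Then, with a universal constant $C$,
\[
\E\min\Big\{1,\Big(\frac{q(x,v)}{q_0(x)}-1\Big)^2\Big\}\le C\left(\frac{\omega^2\log(1/p)+\kappa\vartheta}{\gamma^2}+\frac\kappa\gamma\right),
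\]
where $\kappa=\max_{\partial D}|\nabla q_0|/(q_0+p)$.
\end{corollary}

\begin{proof}
Take $\epsilon=p$ and the level $2p$ in Theorem \ref{thm:main}. If $\eta>1$, there is nothing to prove. Otherwise use \eqref{main1} for $\nu_0$, together with $|q/q_0-1|\le2|\Psi/h-1|$ on $\{q_0\ge p\}$.
\end{proof}

\subsection{A parabolic barrier}

The factor $\ell$ in \eqref{eta} is necessary, as Kramers' solution for a parabolic barrier \cite{Kramers} shows. Let
\[
d=1,\quad D=(-L,L),\quad\partial B=\{L\},\quad U(x)=-\tfrac12x^2,\quad\epsilon=e^{-L^2/2},\quad p=e^{-L^2/8}.
\]
With $\cN$ the standard normal distribution function,
\[
q_0(x)=\frac{\cN(x)-\cN(-L)}{\cN(L)-\cN(-L)}\,.
\]
Here $\omega=1$ and $\vartheta=0$. Moreover, $\kappa\le1$ for $L\ge1$, and $\ell\sim L^2/2=4\log(1/p)$.

\begin{proposition}[Sharpness of the friction threshold]\label{prop:sharp}
In this example, let $L\to\infty$ and $\gamma=\gamma(L)\ge1$. Then, in $\nu_0$-probability,
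\[
\frac\Psi h\to1\quad\text{if }\frac{\gamma^2}\ell\to\infty\,,\qquad\qquad\frac\Psi h\to0\quad\text{if }\frac{\gamma^2}\ell\to0\,.
\]
The same is true for $q/q_0$.
\end{proposition}

\begin{proof}
On the support of $\pi$ we have $x=-(1+o(1))L/2$ and $\epsilon/q_0\to0$, so the statements for $\Psi/h$ and $q/q_0$ are equivalent. The first one follows from Theorem \ref{thm:main}.

For the second one, let $b=\frac12(\gamma+\sqrt{\gamma^2+4})$. Then $b(b-\gamma)=1$ and $\gamma\le b\le2\gamma$. The function
\[
Q(x,v)=\cN\Big(\frac{bx+v}{\sqrt{b\gamma}}\Big)
\]
is bounded and solves $\cL Q=0$. A path that exits at $L$ has $V_\tau\ge0$, hence $Q(X_\tau,V_\tau)\ge1/2$. Optional stopping gives $q\le2Q$. Let $x<0$ and $|v|\le|x|/2$. By $\cN(-t)\le\varphi(t)/t$ and $b/\gamma=1+1/(b\gamma)$,
\[
q(x,v)\le\frac{4\varphi(x)}{|x|}\exp\Big(-\frac{x^2}{4\gamma^2}+\frac{|x||v|}\gamma\Big).
\]
On the support of $\pi$, we have $q_0(x)\ge\varphi(x)/(2|x|)$ for large $L$. If $\gamma^2/\ell\to0$, then $|x|/\gamma\to\infty$, and hence $q/q_0\to0$ uniformly for bounded $v$.
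\end{proof}

\subsection{Transition rates}

In transition path theory \cite{EVE}, the rate from $A$ to $B$ is the flux of the reactive current through a dividing surface. Averaging over the level sets of $q_0$, and omitting the partition function, we obtain
\[
k_\gamma=\int q(x,v)\big(1-q(x,-v)\big)\,v\cdot\nabla q_0\,d\mu=\int q\;v\cdot\nabla q_0\,d\mu\,.
\]
The second equality holds because $q(x,v)q(x,-v)$ is even in $v$. The overdamped prediction for $k_\gamma$ is $k/\gamma$, where $k=\int_D|\nabla q_0|^2dm$ by \eqref{coarea}. For this quantity the factor $\ell$ disappears.

\begin{theorem}[Transition rate at every friction]\label{thm:rate}
Under Assumptions \ref{ass}, case (C), let $\kappa_0=\max_{\partial D}|\nabla q_0|$. For all $\gamma>0$,
\[
\gamma\le\frac k{k_\gamma}\le\gamma+\frac{\omega^2+2\kappa_0\vartheta}\gamma+4\kappa_0\,.
\]
\end{theorem}

\begin{proof}
For $\alpha\in\R$, let $H=q_0+\alpha\,v\cdot\nabla q_0$. Then
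\[
\mu\,\cL H=-\dv_v(b\mu)\,,\qquad b=(1-\gamma\alpha)\nabla q_0+\alpha\nabla^2q_0\,v\,.
\]
With $u=\frac12(q-H)^2$ and $W=\nabla_v(q-H)$, we have
\[
\mu\,\cL u=(\gamma|W|^2-b\cdot W)\mu+\dv_v\big((q-H)b\mu\big).
\]
We complete the square and apply Lemma \ref{lem:green}. Since $\int(v\cdot n)_+^3\varphi\,dv\le1$, we find that $W\in L^2(\mu)$ and, in the inner product of this space,
\[
\gamma\|W\|^2-\langle b,W\rangle\le\frac{\alpha^2}2\int_{\partial D}|\nabla q_0|^2dm\le\alpha^2\kappa_0k\,.
\]
Let $r=k_\gamma/k$. Gaussian integration by parts gives $\langle W,\nabla q_0\rangle=(r-\alpha)k$. Thus $W=(r-\alpha)\nabla q_0+W'$, where $W'$ is orthogonal to $\nabla q_0$, as is $\nabla^2q_0\,v$. Consequently,
\begin{align*}
\gamma\|W\|^2-\langle b,W\rangle&=(\alpha-r)(1-\gamma r)k+\gamma\|W'\|^2-\alpha\langle\nabla^2q_0\,v,W'\rangle\\
&\ge(\alpha-r)(1-\gamma r)k-\frac{\alpha^2}{4\gamma}\int_D|\nabla^2q_0|^2dm\,.
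\end{align*}
Bochner's formula and the boundary computation of Lemma \ref{lem:bochner}, now for $\oL q_0=0$, give
\begin{align*}
\int_D|\nabla^2q_0|^2dm&=-\int_D\nabla q_0\cdot\nabla^2U\nabla q_0\,dm+\int_{\partial D}(\partial_nU-\dv n)|\nabla q_0|^2dm\\
&\le(\omega^2+2\kappa_0\vartheta)k\,.
\end{align*}
With $\Lambda=(\omega^2+2\kappa_0\vartheta)/\gamma+4\kappa_0$, we have shown that
\[
(\alpha-r)(1-\gamma r)\le\Lambda\alpha^2/4\qquad\text{for all }\alpha\in\R\,.
\]
The choice $\alpha=0$ gives $0\le r\le1/\gamma$, and small $\alpha>0$ excludes $r=0$. The choice $\alpha=2r$ gives $1/r\le\gamma+\Lambda$.
\end{proof}

\begin{remark}
For a parabolic barrier of curvature $-\omega^2$, Kramers' formula predicts
\[
k/k_\gamma=\gamma/2+\sqrt{\gamma^2/4+\omega^2}=\gamma+\omega^2/\gamma+O(\gamma^{-3})\,,
\]
in agreement with the term $\omega^2/\gamma$ above. The inequality $k_\gamma\le k/\gamma$ is the analogue of a bound for effective diffusion coefficients by Hairer and Pavliotis \cite[Prop.~4.1]{HP}, who also compute the first correction formally.
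\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Application to low temperatures}

We now fix $D$, $U$ and $\lambda$ and return to \eqref{sde} with a large inverse temperature $\beta$. In the original variables, $\oL=\beta^{-1}\Delta-\nabla U\cdot\nabla$ and $\co=2\beta^{-1}\nabla\log h$. The parameter $\eta$ is that of the rescaled system. No assumption is made on the critical points of $U$.

\begin{corollary}[Friction required at low temperature]\label{cor:lowT}
Let Assumptions \ref{ass} hold. In case (C), suppose that $\epsilon\ge e^{-K_0\beta}$ for a constant $K_0$, and that $q_0\le\epsilon$ within distance $1/\beta$ of $\partial A$. Then there is a constant $K$, depending only on $D$, $U$, $\lambda$ and $K_0$, such that for all sufficiently large $\beta$ and all $\gamma\ge\sqrt\beta$,
\[
\eta\le K\sqrt\beta/\gamma\,.
\]
In particular, all errors in Theorem \ref{thm:main} tend to zero if $\gamma/\sqrt\beta\to\infty$.
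\end{corollary}

\begin{proof}
The rescaling leaves $\omega$ unchanged and gives $\vartheta=O(\sqrt\beta)$ and $\kappa=\beta^{-1/2}\max_{\partial D}|\nabla\log h|$. It suffices to show that $\ell$ and $\max_{\partial D}|\nabla\log h|$ are $O(\beta)$.

In case (C), $\ell=O(\beta)$ by assumption. In case (E), let $N$ be a large constant. The function $f=\exp(N\beta(x_1-\max_{\overline D}x_1))$ satisfies $\oL f\ge\lambda f$ and $f\le1$. Hence $h\ge f$ and $\ell=O(\beta)$.

Let $\delta=\dist(\cdot,\partial D)$ and $u=1-e^{-N\beta\delta}$. For large $N$ and $\beta$, we have in the layer $\{\delta<1/\beta\}$ that
\[
\oL u=Ne^{-N\beta\delta}\big(\Delta\delta-N\beta-\beta\nabla U\cdot\nabla\delta\big)\le-Ne^{-N}\beta\,.
\]
The maximum principle in this layer yields a constant $K'$ such that $q_0\le K'\epsilon u$ near $\partial A$ and $1-q_0\le K'u$ near $\partial B$ in case (C), and $1-h\le K'u$ in case (E). Since $|\nabla u|=N\beta$ on $\partial D$, the claim follows.
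\end{proof}

The condition on $\epsilon$ admits exponentially small values. Suppose that the gradient flow enters $A$ transversally, that is, $\partial_nU<0$ on $\partial A$. For a small constant $s>0$ and large $\beta$, the function $e^{s\beta\delta}-1$ is then a supersolution in a layer of fixed width around $\partial A$. Thus $q_0$ is exponentially small in $\beta$ within distance $1/\beta$ of $\partial A$, and so is its gradient on $\partial A$. If the flow also enters $B$ transversally, the boundary terms in Theorem \ref{thm:rate} are exponentially small at fixed $\gamma$.

\subsection{Computational aspects}

The corrected control uses nothing but the overdamped solution $h$. Its Hessian is not needed to integrate the dynamics, since the correction is the time derivative of $y(X_t)$. In the variable $\tilde V_t=V_t-y(X_t)$, and for $\beta=1$, the controlled equation reads
\begin{align*}
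dX_t&=\big(\tilde V_t+y(X_t)\big)dt\,,\\
d\tilde V_t&=\big(-\nabla U+(1+a)\nabla\psi\big)(X_t)\,dt-\gamma\tilde V_t\,dt+\sqrt{2\gamma}\,dB_t\,.
\end{align*}
By \eqref{main1} and \eqref{main3}, $\int|J(z,\ct)+\psi|\,d\nu\le C\sqrt\eta$. In this sense $-\psi$ is an approximate fixed point of policy evaluation on phase space.

For the overdamped control, \eqref{main2} gives a statement about single trajectories. Add a martingale to the cost of a controlled path:
\[
S=\frac1\gamma\int_0^\tau\big(\lambda+|\nabla\psi|^2\big)dt-\log g(X_\tau)+\sqrt{\frac2\gamma}\int_0^\tau\nabla\psi\cdot dB_t\,.
\]
By Girsanov's theorem, $dP_z^*/dP_z^{\co}=e^{-S}/\Psi(z)$. Markov's inequality and \eqref{main2} then show, for $0<t\le1$, that
\[
\int P_z^{\co}\big(|S+\log\Psi(z)|>t\big)\,\nu_0(dz)\le C\sqrt\eta/t\,.
\]
If $\eta$ is small, one controlled trajectory therefore determines $\Psi(z)$ to small relative error with high probability.

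\section{Conclusions}\label{sec:fin}

For scalar friction and potentials with $\nabla^2U\ge-\omega^2I$, we have bounded the error of the high friction approximation of committor functions, Laplace transforms of exit times and the associated optimal controls. Up to explicit boundary terms, probabilities of size $p$ are reproduced to small relative error once $\gamma\gg\omega\sqrt{\log(1/p)}$. This threshold is sharp for the committor. Transition rates are reproduced once $\gamma\gg\omega$.

The bounds of Theorem \ref{thm:main} are averages over starting points, and they refer to the exact overdamped solution. The bias bound is proved for the corrected control. For the uncorrected control we obtain closeness in total variation, which bounds neither the mean cost nor the variance of a reweighted estimator. Friction matrices and controls restricted to collective variables remain to be treated.

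\appendix

\section{Stopped Langevin dynamics}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Let $c=y_0+(v\cdot\nabla)y_1$, and extend $U,y_0,y_1$ to smooth functions with compact support. The process $\tilde V=V-y_1(X)$ solves
\[
d\tilde V_t=\big(-\nabla U+y_0-\gamma y_1\big)(X_t)\,dt-\gamma\tilde V_t\,dt+\sqrt{2\gamma}\,dB_t\,,
\]
and $dX_t=(\tilde V_t+y_1(X_t))dt$. Hence the moments of $V_t$ are bounded in $t$. Moreover, $X_1$ is the sum of a deterministic vector, a nondegenerate Gaussian vector that does not depend on $z$, and a term that is bounded uniformly in $z$. On $\{\tau>1\}$ the Gaussian vector lies in a deterministic ball whose radius does not depend on $z$, so that $\sup_zP^c_z(\tau>1)<1$. It follows that $\tau$ has exponential tails uniformly in $z$, that $\inf\Psi>0$, and that $\E^c_z\int_0^\tau(1+|V_t|^2)dt<\infty$.

If $z$ tends to a boundary point $(x,v)$ with $v\cdot n>0$, then $\tau\to0$ and $X_\tau\to x$ in probability. This gives the outgoing traces. The fields $\partial_{v_i}$ and their brackets with the drift span $\R^{2d}$. By H\"ormander's theorem \cite{Hormander}, the process has smooth transition densities, and distributional solutions of the two equations in the lemma are smooth. This applies to the bounded Feynman--Kac solutions $\Psi$ and $u$; see \cite{LRR} for a detailed study of the stopped Langevin process.

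The forces grow at most linearly, so Girsanov's theorem gives \eqref{KL2}. The first equality in \eqref{KL1} follows from it and from the definition of $P_z^*$. For the second one, note that
\[
\cL_c\log\Psi=\frac\lambda\gamma+\frac{|c|^2-|c-c^*|^2}{4\gamma}\,.
\]
Apply It\^o's formula up to the exit times $\tau_j\uparrow\tau$ from compact sets that exhaust $\cO$. Under $P_z$, the bounded martingale $e^{-\lambda\tau_j/\gamma}\Psi(X_{\tau_j},V_{\tau_j})$ converges almost surely to $e^{-\lambda\tau/\gamma}g(X_\tau)$. The same holds under $P^c_z\ll P_z$. Since $\log\Psi$ is bounded, dominated and monotone convergence yield \eqref{KL1}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:green}]
We have
\[
\varrho\,\cL_cu-u\,\cL_c^\dagger\varrho=v\cdot\nabla_x(u\varrho)+\gamma\Delta_v(u\varrho)+\dv_v\big((c-\nabla U-\gamma v)u\varrho-2\gamma u\nabla_v\varrho\big).
\]
Let $j$ be smooth and nondecreasing, with $j=0$ near $0$ and $j=1$ on $[1,\infty)$, and set $j_\delta(x)=j(\dist(x,\partial D)/\delta)$ for small $\delta$. Multiply the assumed inequality by $j_\delta(x)(1-j(|v|/R))$, integrate, and move all derivatives onto the cutoff functions. By the growth assumptions, the terms with velocity derivatives vanish as $R\to\infty$. With $n$ extended as $-\nabla\dist(\cdot,\partial D)$, we obtain
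\[
\int j_\delta(f_1-f_2)\le-\int u\varrho\;v\cdot\nabla j_\delta\le\int\frac1\delta\,j'\Big(\frac{\dist(x,\partial D)}\delta\Big)u\varrho\,(v\cdot n)_+\,,
\]
where the second step uses $u\ge0$. Let $\delta\to0$. The right-hand side converges to the asserted boundary integral, by dominated convergence in normal coordinates. On the left we use monotone convergence for $f_1$ and dominated convergence for $f_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Blassel} N.~Blassel. Overdamped limits for Langevin dynamics with position-dependent coefficients via $L^2$-hypocoercivity. arXiv:2602.16924, 2026.

\bibitem{CLW} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247, 2023.

\bibitem{ChenFreidlin} Z.~Chen and M.~Freidlin. Smoluchowski--Kramers approximation and exit problems. \emph{Stoch. Dyn.} 5, 2005.

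\bibitem{Du} Y.~Du, J.~He, D.~Zhang, E.~Vanden-Eijnden, and C.~Domingo-Enrich. Rare event analysis via stochastic optimal control. arXiv:2604.13213, 2026.

\bibitem{EVE} W.~E and E.~Vanden-Eijnden. Towards a theory of transition paths. \emph{J. Stat. Phys.} 123, 2006.

\bibitem{Freidlin} M.~Freidlin. Some remarks on the Smoluchowski--Kramers approximation. \emph{J. Stat. Phys.} 117, 2004.

\bibitem{HP} M.~Hairer and G.~A.~Pavliotis. From ballistic to diffusive behavior in periodic potentials. \emph{J. Stat. Phys.} 131, 2008.

\bibitem{Hamilton} R.~S.~Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1, 1993.

\bibitem{HJSSW} C.~Hartmann, A.~J\"oster, C.~Sch\"utte, A.~Sikorski, and M.~Weber. Importance sampling with unbounded random stopping times: computing committor functions and exit rates without reweighting. arXiv:2601.01489, 2026.

\bibitem{HLZP} C.~Hartmann, J.~C.~Latorre, W.~Zhang, and G.~A.~Pavliotis. Optimal control of multiscale systems using reduced-order models. \emph{J. Comput. Dyn.} 1, 2014.

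\bibitem{HS12} C.~Hartmann and C.~Sch\"utte. Efficient rare event simulation by optimal nonequilibrium forcing. \emph{J. Stat. Mech.}, P11004, 2012.

\bibitem{HHS} F.~H\'erau, M.~Hitrik, and J.~Sj\"ostrand. Tunnel effect and symmetries for Kramers--Fokker--Planck type operators. \emph{J. Inst. Math. Jussieu} 10, 2011.

\bibitem{Hormander} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.} 119, 1967.

\bibitem{Kramers} H.~A.~Kramers. Brownian motion in a field of force and the diffusion model of chemical reactions. \emph{Physica} 7, 1940.

\bibitem{LRS} S.~Lee, M.~Ramil, and I.~Seo. Eyring--Kramers law for the underdamped Langevin process. arXiv:2503.12610, 2025.

\bibitem{LRR} T.~Leli\`evre, M.~Ramil, and J.~Reygner. A probabilistic study of the kinetic Fokker--Planck equation in cylindrical domains. \emph{J. Evol. Equ.} 22, 2022.

\bibitem{LLZ} T.~Li, Z.~Liu, and X.~Zhou. Iterative neural variational solver of committor function in under-damped Langevin dynamics. arXiv:2610.20617, 2026.

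\bibitem{Nelson} E.~Nelson. \emph{Dynamical Theories of Brownian Motion}. Princeton University Press, 1967.

\bibitem{Reilly} R.~C.~Reilly. Applications of the Hessian operator in a Riemannian manifold. \emph{Indiana Univ. Math. J.} 26, 1977.

\bibitem{VJ} S.~Vaikuntanathan and C.~Jarzynski. Escorted free energy simulations: improving convergence by reducing dissipation. \emph{Phys. Rev. Lett.} 100, 190601, 2008.

\bibitem{Yau} H.-T.~Yau. Relative entropy and hydrodynamics of Ginzburg--Landau models. \emph{Lett. Math. Phys.} 22, 1991.

\bibitem{Yuan} J.~Yuan, A.~Shah, C.~Bentz, and M.~Cameron. Optimal control for sampling the transition path process and estimating rates. arXiv:2305.17112, 2023.

\end{thebibliography}

\end{document}
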